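\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{indentfirst}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bf A Short Martingale Proof of the Riccati Criterion for Linear Delayed Forward and Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ma, Xu and Zhang on linear forward-backward stochastic differential equations coupled through delayed conditional expectations (D-FBSDEs). The theorem states that the equations have a unique, explicit solution whenever the associated Riccati equations have a solution for which $I-\bar CP(t)$ is invertible. We first write all prediction errors of the state as increments of one martingale. The product rule then gives a single identity, from which both existence and uniqueness follow. No discretization is used, and no symmetry or positivity is assumed. One matrix factor is misplaced in the Riccati equations as originally printed. We prove the theorem with this factor in its correct position, and show by a counterexample that the correction is necessary.
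\end{abstract}

\section{Introduction}

Forward and backward stochastic differential equations (FBSDEs) arise as optimality conditions in stochastic control \cite{Bismut}. An expression for the backward variables in terms of the forward one turns these conditions into a feedback law, which explains the interest in explicit solutions.

Without delay the theory is classical. \cite{PP} proved that Lipschitz backward equations are well posed. \cite{MPY} decoupled FBSDEs by the four-step scheme, and \cite{Yong} treated linear FBSDEs by a Riccati-type equation. In the decoupling approach, uniqueness is obtained by subtracting the candidate formula from an arbitrary solution and showing that the difference vanishes.

With delay, the costate also depends on a continuum of predictions of the state. For linear quadratic (LQ) control, this dependence was found in \cite{ZLXF} in discrete time and in \cite{ZX} in continuous time. \cite{XZ} and \cite{MQLZ} extended it to multiple delays and to mean-field systems, proving optimality by completing a square. \cite{WZX} handled two input channels by an orthogonal decomposition, and \cite{XWZ} solved a class of delayed forward and backward difference equations. The general continuous-time D-FBSDEs, which need not come from a cost functional, are the subject of \cite[Theorem 3.1]{MXZ}. The argument there discretizes the equations, solves the discrete system by backward induction, inverts a block matrix, and lets the mesh tend to zero. The limit is taken formally, and uniqueness is inferred by analogy with the discrete system. An appendix then checks the resulting formula by differentiating the predictions.

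In this paper, we prove that theorem directly. The coupling in the drift is known one delay in advance, so all prediction errors are increments of a single martingale. The differential of the candidate costate along \emph{any} forward trajectory then follows from the product rule. Along an arbitrary solution this identity gives uniqueness, and along the closed-loop trajectory it gives existence. The only other tools are Gronwall's inequality and the contraction principle. We obtain the formulas on all of $[0,T]$, whereas \cite{MXZ} states them for $t\geq h$. Our hypothesis differs from the printed one only in the position of one matrix factor. The printed version is false in general (Remark \ref{rem:order} and Section \ref{sec:app}).

The solution formula and the Riccati equations are due to \cite{ZX,MXZ}. Versions of our identity are computed in the appendix of \cite{MXZ} for the closed-loop trajectory, and in \cite[Appendix A]{XZ} and \cite[Remark 2.2]{MQLZ} for LQ problems. An LQ version of equation (\ref{Sdot}) appears in \cite[Lemma 3]{XZ}. The subtraction argument and its energy estimate are the classical ones of \cite{MPY,PP}. Our contribution is the martingale derivation of the identity, and the observation that this identity is enough for the whole theorem.

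Section 2 states the problem and Section 3 contains the complete proof. Section 4 gives an application to LQ control, Section 5 concludes, and Section 6 contains the counterexample.

Notation: A prime denotes the transpose. $\{\F_t\}$ is the augmented filtration of a one-dimensional standard Brownian motion $w$, with $\F_t=\F_0$ for $t<0$. $L^2_\F$ is the space of progressively measurable processes $\varphi$ with $E\int_0^T|\varphi|^2dt<\infty$. For a fixed delay $h>0$ we write
\[
\hat\varphi(t)=E[\varphi(t)|\F_{t-h}],
\]
taking a progressively measurable version. By Jensen's inequality, $E|\hat\varphi(t)|^2\leq E|\varphi(t)|^2$. The argument $t$ is often omitted, and $P$ alone always means $P(t)$.

\section{Problem Formulation}

The D-FBSDEs of \cite{MXZ} are, for $0\leq t\leq T$,
\begin{equation}\label{FBSDE}
\begin{aligned}
dx&=(Ax+B\hat p+C\hat q)\,dt+(\bar Ax+\bar B\hat p+\bar C\hat q)\,dw, & x(0)&=x_0,\\
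dp&=-(Dp+\bar Dq+Qx)\,dt+q\,dw, & p(T)&=P(T)x(T).
\end{aligned}
\end{equation}
Here $x_0\in R^n$, and $A,B,C,D,\bar A,\bar B,\bar C,\bar D,Q,P(T)$ are arbitrary constant matrices of matching sizes. The dimensions of $x$ and $p$ may differ.

A solution is a triple $(x,p,q)$ of processes in $L^2_\F$, with $x$ and $p$ continuous, that satisfies (\ref{FBSDE}) in integral form. Processes equal in $L^2_\F$ are identified. The problem is to show, under a Riccati condition, that there is exactly one solution, and to express $p$ and $q$ through $x$.

\section{The Method of Prediction Errors}

We first describe the prediction errors, then differentiate the candidate costate, and finally prove the theorem. The Riccati equations are
\begin{align}
-\dot P(t)&=DP(t)+P(t)A+\bar DP(t)\bar A+Q-P(t,t+h),\label{R1}\\
P(t,t)&=-U(t)S(t)-V(t)G(t),\qquad 0\leq t<T,\label{R2}\\
P(t,s)&=e^{D(s-t)}P(s,s)e^{A(s-t)},\qquad t\leq s\leq t+h,\label{R3}
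\end{align}
with the given terminal value $P(T)$ and with $P(s,s)=0$ for $s\geq T$, where
\begin{equation}\label{defs}
\begin{aligned}
S&=P-\int_t^{t+h}P(t,s)\,ds, &\qquad U&=SB+\bar DP\bar B,\\
G&=P(I-\bar CP)^{-1}(\bar A+\bar BS), & V&=SC+\bar DP\bar C.
\end{aligned}
\end{equation}
A solution has $P$ absolutely continuous on $[0,T]$ and $s\mapsto P(s,s)$ integrable, and satisfies (\ref{R1}) and (\ref{R2}) almost everywhere.

The two lemmas concern any process of the form
\begin{equation}\label{state}
dx=(Ax+b)\,dt+\sigma\,dw,\qquad x(0)=x_0,\qquad b,\sigma\in L^2_\F,\quad b=\hat b.
\end{equation}
We attach to it the martingale $m(t)=\int_0^te^{-Ar}\sigma(r)\,dw(r)$, with $m(t)=0$ for $t<0$.

\begin{lemma}\label{lem1}
For $0\leq t\leq T$ and $t-h\leq r\leq t$,
\[
x(t)-E[x(t)|\F_r]=e^{At}[m(t)-m(r)].
\]
\end{lemma}

\begin{proof}
The variable $x(t)-e^{At}m(t)=e^{At}x_0+\int_0^te^{A(t-s)}b(s)\,ds$ is $\F_{t-h}$-measurable, because $b=\hat b$. Moreover, $E[m(t)|\F_r]=m(r)$.
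\end{proof}

\begin{lemma}\label{lem2}
Assume (\ref{R1}) and (\ref{R3}), with $P(s,s)=0$ for $s\geq T$, and put
\[
\pi(t)=P(t)x(t)-\int_t^{t+h}P(t,s)E[x(t)|\F_{s-h}]\,ds.
\]
Then $\pi\in L^2_\F$, $\hat\pi=S\hat x$, $\pi(T)=P(T)x(T)$, and $\pi$ has a continuous version with
\begin{equation}\label{dpi}
d\pi=-\big[D\pi+(\bar DP\bar A+Q)x-P(t,t)\hat x-Sb\big]dt+P\sigma\,dw.
\end{equation}
\end{lemma}

\begin{proof}
The first three assertions follow from Jensen's inequality, the tower property and $P(T,s)=0$, respectively.

Let $k(s)=e^{Ds}P(s,s)e^{As}$ and $N(t)=\int_t^{t+h}k(s)\,ds$. By (\ref{R3}),
\[
P(t,s)=e^{-Dt}k(s)e^{-At},\qquad P-S=e^{-Dt}Ne^{-At}.
\]
Differentiating the second relation and adding (\ref{R1}), we get
\begin{equation}\label{Sdot}
-\dot S=DS+SA+\bar DP\bar A+Q-P(t,t),
\end{equation}
and hence
\begin{equation}\label{dSx}
d(Sx)=-\big[DSx+(\bar DP\bar A+Q)x-P(t,t)x-Sb\big]dt+S\sigma\,dw.
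\end{equation}
The remainder $\eta=\pi-Sx=\int_t^{t+h}P(t,s)\{x(t)-E[x(t)|\F_{s-h}]\}ds$ involves only prediction errors. By Lemma \ref{lem1},
\[
e^{Dt}\eta(t)=N(t)m(t)-\int_t^{t+h}k(s)m(s-h)\,ds.
\]
Both $N$ and the last integral are absolutely continuous in $t$, so the product rule applies. The two terms $k(t+h)m(t)\,dt$ cancel, leaving
\[
d(e^{Dt}\eta)=N\,dm-k(t)[m(t)-m(t-h)]\,dt.
\]
By Lemma \ref{lem1} with $r=t-h$, this says that
\[
d\eta=-\big[D\eta+P(t,t)(x-\hat x)\big]dt+(P-S)\sigma\,dw.
\]
Adding (\ref{dSx}) gives (\ref{dpi}).
\end{proof}

We can now prove the main result, which is Theorem 3.1 of \cite{MXZ} with the correction described in Remark \ref{rem:order}.

\begin{theorem}\label{thm}
Suppose that the Riccati equations (\ref{R1})--(\ref{R3}) have a solution such that $I-\bar CP(t)$ is invertible for every $t\in[0,T]$. Then for every $x_0$ the D-FBSDEs (\ref{FBSDE}) have exactly one solution. On $[0,T]$ it is given by
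\begin{align}
p(t)&=P(t)x(t)-\int_0^hP(t,t+\theta)E[x(t)|\F_{t+\theta-h}]\,d\theta,\label{p}\\
q&=P(\bar Ax+\bar B\hat p+\bar C\hat q),\label{q}\\
dx&=\big[Ax+(BS+CG)\hat x\big]dt+\big[\bar Ax+(\bar BS+\bar CG)\hat x\big]dw,\quad x(0)=x_0,\label{x}
\end{align}
and it satisfies $\hat p=S\hat x$ and $\hat q=G\hat x$.
\end{theorem}

\begin{proof}
Since $\det(I-P\bar C)=\det(I-\bar CP)$, the matrix $I-P\bar C$ is invertible. Its inverse and the functions in (\ref{defs}) are continuous on $[0,T]$, hence bounded. From $(I-P\bar C)P=P(I-\bar CP)$ we have
\begin{equation}\label{G}
(I-P\bar C)G=P(\bar A+\bar BS).
\end{equation}
If a triple $(x,p,q)$ in $L^2_\F$ satisfies the forward equation of (\ref{FBSDE}), then Lemma \ref{lem2} applies with $b=B\hat p+C\hat q$ and $\sigma=\bar Ax+\bar B\hat p+\bar C\hat q$. Substituting $\bar Ax=\sigma-\bar B\hat p-\bar C\hat q$ in (\ref{dpi}) gives the key identity
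\begin{equation}\label{key}
d\pi=-(D\pi+\bar DP\sigma+Qx)\,dt+P\sigma\,dw+\rho\,dt,
\end{equation}
where, using (\ref{R2}) for the second equality,
\begin{equation}\label{rho}
\rho=P(t,t)\hat x+U\hat p+V\hat q=U(\hat p-S\hat x)+V(\hat q-G\hat x).
\end{equation}

\emph{Existence.} The integrated right-hand side of (\ref{x}) defines a map $\Lambda$ of $L^2_\F$ into itself. For some constant $c_0>0$ it satisfies
\[
E|\Lambda x_1(t)-\Lambda x_2(t)|^2\leq c_0\int_0^tE|x_1-x_2|^2ds.
\]
So $\Lambda$ is a contraction for the norm $(\int_0^Te^{-2c_0t}E|x|^2dt)^{1/2}$, and (\ref{x}) has exactly one solution $x$. This process has the form (\ref{state}). Let $\sigma$ be its diffusion coefficient, and set $p=\pi$ and $q=P\sigma$. Then $\hat p=S\hat x$ by Lemma \ref{lem2}, and by (\ref{G})
\[
\hat q=P(\bar A+\bar BS+\bar CG)\hat x=G\hat x.
\]
Thus (\ref{x}) is the forward equation of (\ref{FBSDE}), and $\rho=0$. Now (\ref{key}), together with $\pi(T)=P(T)x(T)$, is the backward equation.

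\emph{Uniqueness.} Let $(x,p,q)$ be any solution, and set $y=p-\pi$ and $z=q-P\sigma$. Conditioning on $\F_{t-h}$ and using (\ref{G}), we find
\begin{equation}\label{hats}
\hat p-S\hat x=\hat y,\qquad (I-P\bar C)(\hat q-G\hat x)=\hat z+P\bar B\hat y.
\end{equation}
Subtracting (\ref{key}) from the backward equation gives
\[
dy=-f\,dt+z\,dw,\qquad y(T)=0,\qquad f=Dy+\bar Dz+\rho.
\]
By (\ref{rho}) and (\ref{hats}), there is a constant $c>0$ with $E|f|^2\leq c\,E(|y|^2+|z|^2)$ for almost every $t$. Since $f,z\in L^2_\F$, we have $E\sup_t|y(t)|^2<\infty$, so the stochastic integral in It\^o's formula for $|y|^2$ has mean zero. Using $2y'f\leq 2c|y|^2+|f|^2/(2c)$, we obtain
\[
E|y(t)|^2+E\int_t^T|z|^2ds=2E\int_t^Ty'f\,ds
\leq E\int_t^T\Big[\big(2c+\tfrac12\big)|y|^2+\tfrac12|z|^2\Big]ds.
\]
Gronwall's inequality gives $y=0$, and then $z=0$. These are (\ref{p}) and (\ref{q}). By (\ref{hats}), $\hat p=S\hat x$ and $\hat q=G\hat x$. Hence $x$ is the unique solution of (\ref{x}), and it determines $p$ and $q$.
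\end{proof}

\begin{remark}\label{rem:order}
In place of (\ref{R2}), equation (3.23) of \cite{MXZ} reads
\begin{equation}\label{printed}
P(t,t)=-US-(I-\bar CP)^{-1}VP(\bar A+\bar BS).
\end{equation}
The inverse stands to the left of $VP$ here, and to its right in (\ref{R2}). The two equations agree when these matrices commute, for instance in the scalar case or when $\bar C=0$. In general the theorem is false with (\ref{printed}), as Section \ref{sec:app} shows.

In fact (\ref{R2}) is the only possible choice. Keep the other hypotheses, and suppose that (\ref{p})--(\ref{x}) solve (\ref{FBSDE}) on $[0,T]$ for every $x_0$. Neither (\ref{key}), nor the first expression for $\rho$, nor (\ref{hats}) uses (\ref{R2}). Together they give $[P(t,t)+US+VG]\hat x=0$. Take expectations and let $x_0$ run through a basis. By (\ref{x}), $Ex(t)$ solves a homogeneous linear differential equation, so it also runs through a basis, and (\ref{R2}) follows.
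\end{remark}

\begin{remark}
The same proof covers deterministic coefficients that vary continuously in time. Replace $e^{At}$ and $e^{Dt}$ by the solutions of $\dot\Phi=A\Phi$ and $\dot\Psi=\Psi D$ with $\Phi(0)=I$ and $\Psi(0)=I$, and replace (\ref{R3}) by
\[
P(t,s)=\Psi(t)^{-1}\Psi(s)P(s,s)\Phi(s)\Phi(t)^{-1}.
\]
\end{remark}

\section{Application to LQ Control with Delayed Information}

Lemma \ref{lem2} also recovers the optimal controller of \cite[Corollary 4.1]{MXZ}, by completing the square as in \cite{XZ,MQLZ}. In this section $B$ and $\bar B$ denote input matrices, and $Q,R,H$ are symmetric. The problem is to minimize
\[
J(u)=E\Big[\int_0^T(x'Qx+u'Ru)\,dt+x(T)'Hx(T)\Big]
\]
over all $u\in L^2_\F$ with $u=\hat u$, subject to
\[
dx=(Ax+Bu)\,dt+(\bar Ax+\bar Bu)\,dw,\qquad x(0)=x_0.
\]

\begin{coro}
Take $D=A'$, $\bar D=\bar A'$ and $P(T)=H$ in the Riccati equations, and replace (\ref{R2}) by
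\[
P(t,t)=M'\Upsilon^{-1}M,\qquad \Upsilon=R+\bar B'P\bar B,\qquad M=B'S+\bar B'P\bar A.
\]
Suppose that these equations have a solution with $\Upsilon(t)$ symmetric and positive definite on $[0,T]$. Then the unique optimal control is $u=-\Upsilon^{-1}M\hat x$, and the optimal cost is $x_0'S(0)x_0$.
\end{coro}

\begin{proof}
The matrices $P(t,s)$ are symmetric, so $P-P'$ solves a homogeneous linear equation with zero terminal value. Hence $P$ and $S$ are symmetric. For an admissible $u$, apply Lemma \ref{lem2} with $b=Bu$ and $\sigma=\bar Ax+\bar Bu$. By It\^o's formula, $x'\pi$ has drift
\[
-x'Qx+x'P(t,t)\hat x+u'B'(\pi+Sx)+2u'\bar B'P\bar Ax+u'\bar B'P\bar Bu.
\]
Integrate and take expectations. Using $u=\hat u$, $\hat\pi=S\hat x$, $\pi(0)=S(0)x_0$ and $\pi(T)=Hx(T)$, we get
\[
J(u)=x_0'S(0)x_0+E\int_0^T(u+\Upsilon^{-1}M\hat x)'\,\Upsilon\,(u+\Upsilon^{-1}M\hat x)\,dt.
\]
The state equation with $u=-\Upsilon^{-1}M\hat x$ has exactly one solution, by the contraction argument used for (\ref{x}). So exactly one admissible control makes the integral vanish.
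\end{proof}

\section{Conclusions}

We have shown that the linear D-FBSDEs (\ref{FBSDE}) have a unique, explicit solution whenever the corrected Riccati equations have a solution with $I-\bar CP(t)$ invertible. One martingale represents all the prediction errors, and the product rule gives the identity (\ref{key}). This identity replaces the discretization, the backward induction, the passage to the limit and the separate verification in \cite{MXZ}.

\section{Appendix}\label{sec:app}

We show that Theorem \ref{thm} fails, for every delay $h>0$, if (\ref{R2}) is replaced by (\ref{printed}). Let $e_{ij}$ be the $3\times3$ matrix units, and take $T=\ln2$, $P(T)=I$ and
\[
A=D=\bar B=\bar D=Q=0,\qquad B=e_{11},\quad C=e_{12},\quad \bar C=e_{23},\quad \bar A=e_{31}.
\]

First, the printed hypothesis holds. Let $\gamma(t)=1/(1-T+t)$, which is finite on $[0,T]$ and satisfies $\dot\gamma=-\gamma^2$ and $\gamma(T)=1$. Put
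\[
P(t)=\mathrm{diag}\big(\gamma(\min\{t+h,T\}),1,1\big),\qquad
P(t,s)=\begin{cases}-\gamma(s)^2e_{11},& s<T,\\ 0,& s\geq T.\end{cases}
\]
Then (\ref{R1}) and (\ref{R3}) hold, $S=\mathrm{diag}(\gamma,1,1)$, and $I-\bar CP=I-e_{23}$ is invertible. Moreover $US=\gamma^2e_{11}$ and $VP\bar A=\gamma e_{12}e_{31}=0$, so (\ref{printed}) holds. The correct equation (\ref{R2}) does not hold, because $VG=\gamma e_{11}$.

Next, suppose that (\ref{FBSDE}) has a solution. In components, the equations are
\[
dx_1=(\hat p_1+\hat q_2)\,dt,\quad dx_2=\hat q_3\,dw,\quad dx_3=x_1\,dw,\quad dp=q\,dw,\quad p(T)=x(T).
\]
For $i=2,3$, the martingales $x_i$ and $p_i$ have the same terminal value, so they coincide. Hence $q_3=x_1$ and $q_2=\hat x_1$. Since $p_1$ is also a martingale, $\mu(t)=Ex_1(t)$ satisfies $\dot\mu(t)=\mu(T)+\mu(t)$. Therefore
\[
\mu(t)+\mu(T)=e^t[\mu(0)+\mu(T)],
\]
and $t=T=\ln2$ gives $\mu(0)=0$. So (\ref{FBSDE}) has no solution when the first component of $x_0$ is nonzero.

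\end{document}
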